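# One Experiment Is Both Shortest and Cheapest: The Simple and Cumulative Regret Frontier of Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that learns a treatment policy spends both time and the welfare of its participants. Known lower bounds for contextual bandits suggest that one must be traded against the other. We show that this conflict disappears once the target simple regret $\epsilon$ is fixed. For every policy class of finite dimension $d$, every context distribution and every pattern of policy gaps, we give formulas for the fewest rounds and the least cumulative regret needed to reach $\epsilon$ with probability $1-\delta$. The first depends on the peak size of conformal arm sets, and the second on their mean size. One algorithm attains both, without a reward model. The bounds match up to logarithms, lower-order terms, a constant rescaling of gaps and accuracy, and a factor $1+d/\ln(1/\delta)$. The regret characterization assumes that the class comes within $\epsilon$ of the globally optimal policy. Without this assumption, length and best-in-class regret can conflict polynomially.

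## 1 Introduction

A clinic that runs an adaptive experiment wants a good final policy (small simple regret). It also wants to finish soon (few rounds) and to treat participants well (small cumulative regret). Krishnamurthy, Zhan, Athey and Brunskill (2023) showed that these goals can conflict in contextual bandits. Their algorithm, RAPR, trades simple regret against cumulative regret, and they constructed a class on which this trade-off is nearly optimal.

Their bounds depend on the policy class only through its dimension. They left open how to use the structure of the class, and whether that structure can remove the trade-off. We answer this by determining what is achievable for each class separately.

**Types of guarantees.** We consider experiments that reach simple regret $\epsilon$ with probability $1-\delta$ in every environment, and compare their length and cumulative regret. Our lower bounds apply to whichever class and context distribution the experimenter faces.

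**Overview of our guarantees.** A conformal arm set lists some arms at each context and rarely omits the choice of a near-optimal policy. We define two sizes for such sets at accuracy $r$: a peak size $\alpha(r)$ and a mean size $\kappa(r)$. Reaching accuracy $\epsilon$ requires about
$$\sup_{r\ge\epsilon}\frac{\alpha(r)}{r^2}\ \text{ rounds}\qquad\text{and}\qquad \sup_{r\ge\epsilon}\frac{\kappa(r)}{r}\ \text{ cumulative regret}$$
(Theorem 2). One algorithm meets both requirements (Theorem 1). So accuracy has a price in welfare, but running the experiment more slowly does not reduce that price.

**Overview of our algorithm.** Suppose that one design is short and another is cheap. Use the smaller of their two sample counts at each context and arm. The resulting design is both short and cheap, and its variance is at most the sum of the two variances. The difficulty is to find these designs when the contexts and costs are unknown. We obtain their minimum from a single greedy committee of policies. Each arm is sampled in proportion to its votes, subject to a cap that is inversely proportional to its rank.

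**Other related work.** Li et al. (2022) give instance-dependent length bounds for finite classes, with a lower bound at $\epsilon=0$. They also show that optimal length is incompatible with minimax regret. They do not determine the regret needed for a given accuracy. Foster et al. (2020) bound regret by disagreement coefficients under realizability, and match these bounds on constructed classes. Our two complexities never exceed the corresponding policy-based quantities in these papers (Appendix C.1).

Without contexts, successive elimination is already both short and cheap (Even-Dar et al., 2006). A conflict remains there at the level of exact asymptotic constants (Qin and Russo, 2024; Yang et al., 2026).

Several ingredients come from earlier work.

- Conformal arm sets and the use of the cover as a design objective follow Krishnamurthy et al. (2023).
- The mean size $\kappa$ is a many-arm form of the abstention rate that Zhang and Chaudhuri (2014) use for upper bounds in active learning.
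- Policy elimination follows Dudík et al. (2011). Greedily adding poorly covered policies follows Agarwal et al. (2014), and Erez et al. (2026) use a related harmonic sum.
- Inverse-rank sampling appears in Abbasi-Yadkori et al. (2018). Our analysis of ranks resembles that of Bentley and McGeoch (1985).
- Refitting with the current context included is the device of full conformal prediction (Vovk et al., 2005). We analyze it with a reverse martingale, as in Aden-Ali et al. (2023).

### 1.1 Stochastic Contextual Bandits

There are $K\ge2$ arms. An environment $D$ draws i.i.d. contexts $x_t\in\mathcal X$ and reward vectors in $[0,1]^K$, with conditional means $f^*(x,a)$. In round $t$ the learner draws $a_t\sim p_t(\cdot|x_t)$ and sees that arm's reward $y_t$. The kernel $p_t$ depends on earlier rounds. Write $\Delta(x,a)=\max_{a'}f^*(x,a')-f^*(x,a)$.

The policy class $\Pi$ consists of maps $\mathcal X\to[K]$. We take it to be countable to avoid measurability issues. We assume that it has at most $(2Kn)^d$ restrictions to any $n$ contexts, where $d\ge1$. One may take $d=\log_2|\Pi|$, or twice the Natarajan dimension (Natarajan, 1989). Define
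$$R(\pi)=\mathbb E f^*(x,\pi(x)),\qquad \mathrm{Reg}_\Pi(\pi)=\sup_{\pi'\in\Pi}R(\pi')-R(\pi),\qquad \Pi(r)=\{\pi\in\Pi:\mathrm{Reg}_\Pi(\pi)\le r\}.$$
The approximation error of the class is $b=\inf_{\pi\in\Pi}\mathbb E\,\Delta(x,\pi(x))$. It vanishes when $\Pi$ is induced by a realizable reward model class.

**Objectives.** An experiment stops at a time $\tau$ and outputs $\hat\pi\in\Pi$. It is *$(\epsilon,\delta)$-valid* if, in every environment, $\tau<\infty$ almost surely and $\mathbb P(\mathrm{Reg}_\Pi(\hat\pi)>\epsilon)\le\delta$. As in Krishnamurthy et al. (2023), cumulative regret is measured against the global optimum:
$$\mathrm{CReg}=\sum_{t\le\tau}\mathbb E_x\sum_a p_t(a|x)\Delta(x,a).$$

**Definition 1 (Sizes of conformal arm sets).** For a map $C$ from contexts to nonempty sets of arms, let
$$\mathrm{miss}(C,r)=\sup_{\pi\in\Pi(r)}\mathbb P(\pi(x)\notin C(x)).$$
Fix $\gamma=2^{-15}$.

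- The *mean size* $\kappa(r)$ is the infimum of $\mathbb E|C(x)|-1$ over maps with $\mathrm{miss}(C,r)\le\gamma r$.
- The *peak size* $\alpha(r)$ is the infimum of those $\alpha\ge0$ with the following property. For each integer $k\ge1$, some map has $|C(x)|\le k$ for all $x$ and $\mathrm{miss}(C,r)\le\gamma r+\alpha/k$.

Set
$$\mathrm{Len}(\epsilon)=\sup_{\epsilon\le r\le1}\frac{\alpha(r)}{r^2},\qquad \mathrm{Cost}(\epsilon)=\sup_{\epsilon\le r\le1}\frac{\kappa(r)}{r}.$$

We always have
$$\alpha(r)\le\kappa(r)\le K-1.\tag{1}$$
For the first inequality, replace $C(x)$ by a singleton wherever $|C(x)|>k$. By Markov's inequality this happens with probability at most $(\mathbb E|C(x)|-1)/k$.

### 1.2 Oracle Assumptions

The algorithm accesses $\Pi$ through constrained cost-sensitive classification. The oracle maximizes a score $\sum_i c_i(\pi(x_i))$ subject to at most $\lceil\log_2(1/\epsilon)\rceil$ lower bounds on scores of the same form. Ties are broken by a fixed enumeration of $\Pi$. This assumption concerns computation only.

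## 2 Algorithm

Fix $\epsilon,\delta\in(0,1)$. Let $H_n=\sum_{i=1}^n1/i$, with $H_0=0$, and put
$$L=\ln(1/\delta),\qquad \Lambda=\ln\big(4K(d+L)/\epsilon\big),\qquad \ell=C_0(d+L)\Lambda,$$
where $C_0$ is a large universal constant.

> **Algorithm 1: Ranked Committee Elimination (RCE).**
>
> Set $V=\Pi$. Run one *epoch* for each $r=1,\frac12,\frac14,\dots$ with $r>\epsilon$:
>
> 1. Choose any *anchor* $\pi_0\in V$ and set $\theta=r/128$.
> 2. Run *trials* with $W=1,2,4,\dots$ until one is completed. In each trial, number the rounds from 1 and set $Z=2WH_K$, $n_0=\lceil5\ell/(\gamma r)\rceil$ and $N=\lceil Z\ell/\theta\rceil$.
>    - Follow $\pi_0$ in rounds $1,\dots,n_0$.
>    - In each round $t\in I=\{n_0+1,\dots,n_0+N\}$, observe $x_t$ and call Committee on the multiset $S_t=\{x_1,\dots,x_t\}$.
>    - If the call fails, follow $\pi_0$ and abandon the trial.
>    - Otherwise it returns $v_t$. Play each $a\ne\pi_0(x_t)$ with probability $v_t(x_t,a)/Z$, and follow $\pi_0$ with the remaining probability.
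> 3. Compute $\hat R$ from the completed trial by (3). Keep those $\pi\in V$ with $\hat R(\pi)\ge\max_V\hat R-r/4$.
>
> Output any policy in $V$.

**Votes and ranks.** A committee is a list $\pi_1,\dots,\pi_M$ of policies, with repetitions allowed. For $a\ne\pi_0(x)$, let $w(x,a)$ count the members that choose $a$ at $x$. Set $w(x,\pi_0(x))=0$, and define
$$\mathrm{rank}(x,a)=|\{a':w(x,a')\ge w(x,a)\}|,\qquad v(x,a)=\min\Big\{w(x,a),\Big\lfloor\frac{W}{\mathrm{rank}(x,a)}\Big\rfloor\Big\}.\tag{2}$$
The first term in the minimum limits regret, because every exploratory pull is charged to a surviving policy. The second limits length. It gives $\sum_av(x,a)\le WH_K=Z/2$, so the anchor has probability at least $1/2$.

**Building the committee.** Let $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote averages over a multiset $S$. Define the smoothed cover and the potential by
$$U(\pi)=\hat{\mathbb E}\,\frac{\mathbf 1\{\pi(x)\ne\pi_0(x)\}}{1+v(x,\pi(x))},\qquad \Phi=\hat{\mathbb E}\sum_aH_{w(x,a)}.$$

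> **Committee$(S)$.** Start with $M=0$ and repeat:
>
> 1. Find $\pi\in V$ maximizing $U$. If $U(\pi)\le\theta$, return $v$.
> 2. Append $\pi$ and update $M,w,v,\Phi$. If $\Phi<M\theta/2$, fail.

**Estimation.** We estimate $R(\pi)-R(\pi_0)$ by
$$\hat R(\pi)=\frac1N\sum_{t\in I}Y_t,\qquad Y_t=\mathbf 1\{v_t(x_t,\pi(x_t))\ge1\}\;y_t\,\frac{\mathbf 1\{a_t=\pi(x_t)\}-\mathbf 1\{a_t=\pi_0(x_t)\}}{p_t(a_t|x_t)}.\tag{3}$$

**Computation.** Both $U$ and $\hat R$ are scores of the form in Section 1.2. By Lemma 3, a round takes $O(K\Lambda/\epsilon)$ oracle calls.

## 3 Main Results

All constants hidden by $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

**Theorem 1.** *RCE is $(\epsilon,\delta)$-valid. In every environment,*
$$\mathbb E\tau=O\big((d+L)\Lambda^4\big)\cdot\big(\mathrm{Len}(\epsilon)+1/\epsilon\big),\tag{4}$$
$$\mathbb E\,\mathrm{CReg}=O\big((d+L)\Lambda^4\big)\cdot\big(\mathrm{Cost}(\epsilon)+1\big)\big(1+b/\epsilon\big).\tag{5}$$
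*With probability $1-\delta$, the output is $\epsilon$-optimal and $\tau$ itself satisfies (4).*

To state the converse, fix an environment $D$ that has a best policy $\pi^*\in\Pi$. For $a\in(0,1]$, let $\mathcal D_a$ contain the environments $D'$ that have the same context distribution as $D$, have approximation error at most $b$, and satisfy
$$\mathrm{Reg}^{D'}_\Pi(\pi)\ge a\,\mathrm{Reg}^D_\Pi(\pi)\quad\text{for all }\pi\in\Pi.$$
This is a gap condition imposed policy by policy. Put $c=2^{-25}$. Let $D_0\in\mathcal D_c$ be the rescaled copy of $D$ with Bernoulli rewards of mean $\frac12+c(f^*-\frac12)$.

**Theorem 2.** *Let $\delta\le1/16$. Every $(c\epsilon,\delta)$-valid experiment satisfies the following, even if it knows the context distribution. Here* Len *and* Cost *are computed in $D$.*

- *(a) In $D_0$, $\ \mathbb E\tau\ge L\cdot\mathrm{Len}(\epsilon)$.*
- *(b) If $b\le\epsilon$, then in some environment of $\mathcal D_c$, $\ \mathbb E\,\mathrm{CReg}\ge L\cdot\mathrm{Cost}(\epsilon)/100$.*
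- *(c) If $\Delta(x,a)\ge\Delta_0>0$ for all $x$ and $a\ne\pi^*(x)$, then in $D_0$ itself, $\ \mathbb E\,\mathrm{CReg}\ge\Delta_0L\cdot\mathrm{Cost}(\epsilon)$.*

Part (b) cannot hold in $D_0$ in general. For example, if all arms tie, every experiment has zero regret.

**Corollary 1 (Shortest and cheapest at once).** *Let $b\le\epsilon$ and $\delta\le1/16$. Suppose one $(c\epsilon,\delta)$-valid experiment has $\mathbb E\tau\le T$ throughout $\mathcal D_c$. Suppose a possibly different one has $\mathbb E\,\mathrm{CReg}\le G$ throughout $\mathcal D_c$. Then throughout $\mathcal D_1$, RCE has both*
$$\mathbb E\tau=O\big((1+d/L)\Lambda^4\big)(T+L/\epsilon)\quad\text{and}\quad \mathbb E\,\mathrm{CReg}=O\big((1+d/L)\Lambda^4\big)(G+L).$$

*Proof.* Passing from $D$ to a member of $\mathcal D_1$ can only shrink each $\Pi(r)$, and hence Len and Cost. Now combine Theorems 1 and 2. ∎

The two competitors may be tailored to $D$, whereas RCE knows nothing about it. When $\ln(1/\delta)\ge d$, the multiplicative loss is polylogarithmic.

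**When structure removes the trade-off.** Following an $r$-optimal policy for the necessary $\alpha(r)/r^2$ rounds can already cost $\alpha(r)/r$. The true price is $\kappa(r)/r$. The ratio $\kappa(r)/\alpha(r)$ therefore measures the extra cost of exploring. In the following examples $b=0$.

- *No contexts.* Here $\kappa(r)$ is the number of $r$-optimal arms minus one, and $\alpha(r)=(1-\gamma r)\kappa(r)$. Exploration has no extra cost.
- *Thresholds, with two arms and gap $\Delta_0$.* All of $\Pi(r)$ agrees with $\pi^*$ outside a set of mass $2r/\Delta_0$. Thus $\mathrm{Len}(\epsilon)\le2/(\Delta_0\epsilon)$ and $\mathrm{Cost}(\epsilon)\le2/\Delta_0$.
- *Single-context deviations with gap $\Delta_0$.* Take $q$ equally likely contexts and all policies that differ from $\pi^*$ on at most one of them. At $\epsilon=\Delta_0/q$ we have $\alpha\le K/q$ and $\kappa(\epsilon)=K-1$. Thus $\mathrm{Len}(\epsilon)\le K/(\Delta_0\epsilon)$ and $\mathrm{Cost}(\epsilon)=(K-1)/\epsilon$.

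The last example explains the earlier negative results. For constant $K$ and $\Delta_0$, accuracy of order $\epsilon$ costs regret of order $1/\epsilon$. An algorithm held to regret $\sqrt T$ must wait about $1/\epsilon^2$ rounds before it may pay this price, although about $1/\epsilon$ rounds suffice.

**Corollary 2 (Fixed horizon).** *Let $b=0$ and $\delta=1/T$, and choose $\epsilon$ so that the bound (4) is at most $T$. Run RCE and follow its output until round $T$. The simple regret is at most $\epsilon$ with probability $1-1/T$. The expected cumulative regret is $\tilde O(d\,\mathrm{Cost}(\epsilon)+d)+T\epsilon$.*

Appendix C.1 derives the realizable guarantees of RAPR from this corollary.

**A conflict under misspecification.** Best-in-class regret replaces $\Delta(x,a)$ by $f^*(x,\pi^*(x))-f^*(x,a)$. This quantity can be negative, so thinning a design can raise its cost.

**Theorem 3.** *Let $q\ge40$ be an integer, $\epsilon=q^{-2}$ and $\delta=1/16$. There are a two-armed class of $q$ policies and a known context distribution such that, among $(\epsilon,\delta)$-valid experiments:*

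- *one has expected length $\tilde O(\epsilon^{-3/2})$ in every environment;*
- *one has expected best-in-class regret $\tilde O(\epsilon^{-1})$ in every environment;*
- *in one fixed environment, each has either expected length $\Omega(\epsilon^{-2})$ or expected best-in-class regret $\Omega(\epsilon^{-3/2})$.*

**Conclusion.** Conformal arm sets were introduced as an algorithmic tool. The proof of Theorem 2 shows that the sampling counts of every valid experiment define such sets. Their peak size determines how long learning takes, and their mean size determines what it costs.

**Limitations.** At constant confidence our bounds differ by a factor of about $d$. The worst-case lower bounds cited above grow with $d$, but we do not determine this dependence class by class. For $b\gg\epsilon$ we characterize only the length. RCE needs a stronger oracle and more calls than RAPR, and our constants are far from practical.

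## A Bounding Length and Regret

### A.1 High Probability Events

Lemma 3 shows that only trials with $W\le4K/\theta$ occur. The planned lengths of all such trials, over all epochs, sum to some $\tau_{\max}=O(K^2\ell/\epsilon^2)$. Let $\Gamma=(4K\tau_{\max})^d$, which bounds the number of restrictions of $\Pi$ to $2\tau_{\max}$ contexts. Since $\ln\Gamma=O(d(\Lambda+\ln C_0))$, we can fix $C_0$ so that
$$\eta:=\Gamma e^{-\ell}\le\frac{\delta}{20K\tau_{\max}^2}.\tag{6}$$

The next two inequalities are standard.

**Lemma 1.** *Let $\xi_t$ be finitely many martingale differences with $|\xi_t|\le1/\beta$. With probability $1-e^{-\ell}$,*
$$\sum_t\xi_t\le\beta\sum_t\mathbb E_{t-1}\xi_t^2+\ell/\beta.$$
*In particular, adapted variables $\psi_t\in[0,1]$ satisfy $\sum_t\psi_t\le2\sum_t\mathbb E_{t-1}\psi_t+\ell$ with that probability.*

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_t(\beta\xi_t-\beta^2\mathbb E_{t-1}\xi_t^2)$ is a supermartingale. Apply Markov's inequality. For the last claim take $\beta=1$. ∎

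**Lemma 2.** *Fix $\phi:\mathcal X\times[K]\to[-1,1]$, $\beta>0$ and $t\le\tau_{\max}$. With probability $1-2\eta$, every function $g(x)=\phi(x,\pi(x))$ with $\pi\in\Pi$ satisfies*
$$\Big|\sum_{i\le t}(g(x_i)-\mathbb Eg)\Big|\le\beta\sum_{i\le t}\big(g(x_i)^2+\mathbb Eg^2\big)+\ell/\beta.$$
*If $\phi\ge0$, taking $\beta=1/3$ shows that each of $\sum_ig(x_i)$ and $t\,\mathbb Eg$ is at most twice the other plus $5\ell$.*

*Proof.* Let $g_i=g(x_i)$, and let $g_i'$ be the values on an independent sample. By Jensen's inequality and symmetry,
$$\mathbb E\sup_g e^{\sum_i[\beta(g_i-\mathbb Eg)-\beta^2(g_i^2+\mathbb Eg^2)]}\le\mathbb E\sup_g e^{\sum_i[\beta\sigma_i(g_i-g_i')-\beta^2(g_i^2+g_i'^2)]},$$
where the $\sigma_i$ are random signs. Given both samples, the supremum ranges over at most $\Gamma$ terms. Each has mean at most 1, because $\cosh(\beta(g_i-g_i'))\le e^{\beta^2(g_i^2+g_i'^2)}$. Apply Markov's inequality, and repeat for $-\phi$. ∎

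Call a trial *sound* if it starts with
$$\Pi(\epsilon/128)\subseteq V\subseteq\Pi(r).$$
When studying a trial we condition on the preceding history. We imagine that the trial continues for all $n_0+N$ rounds on its own i.i.d. sample, even if it is abandoned. Whenever Committee fails we set $v_t=0$.

Let $\bar\alpha=\alpha(r)+r$ and $\bar\kappa=\kappa(r)+r$. Definition 1 provides the following maps, which are used only in the analysis.

- A map $C_*$ with $\mathbb E|C_*(x)|-1\le\bar\kappa$ and $\mathrm{miss}(C_*,r)\le\gamma r$.
- For each power of two $k\in[1,K]$, a map $C_k$ with $|C_k(x)|\le k$ and $\mathrm{miss}(C_k,r)\le\gamma r+\bar\alpha/k$.

Let $J=O(\Lambda)$ be the number of these powers of two. Call a multiset $S$ *typical* if, for all $\pi\in\Pi(r)$ and all such $k$,
$$\hat{\mathbb P}(\pi(x)\notin C_*(x))\le3\gamma r,\qquad \hat{\mathbb P}(\pi(x)\notin C_k(x))\le3\gamma r+\frac{2\bar\alpha}k,\qquad \hat{\mathbb E}\Delta(x,\pi(x))\le3(r+b).\tag{7}$$
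For $t\ge n_0$ we have $5\ell/t\le\gamma r$. So by Lemma 2, $S_t$ is atypical with probability at most $2(J+2)\eta\le4K\eta$.

### A.2 Analyzing the Committee

The following deterministic lemma bounds the committee's size through the mean size, and the necessary cap $W$ through the peak size.

**Lemma 3.**

- *(a) Committee stops after $O(K\Lambda/\theta)$ steps. It cannot fail if $W\ge2K/\theta$.*

*If $V\subseteq\Pi(r)$ and $S$ is typical, then also:*

- *(b) A committee that returns has $M=O(\Lambda\hat\kappa/\theta)$, where $\hat\kappa=\hat{\mathbb E}|C_*(x)|-1$.*
- *(c) Committee cannot fail if $W\ge80J\bar\alpha/\theta$.*

*Proof.* **Size.** A committee that has not failed satisfies
$$M\theta/2\le\Phi\le KH_M\le2K\sqrt M.$$
Hence $M\le(4K/\theta)^2$, so $H_M=O(\Lambda)$ and $M=O(K\Lambda/\theta)$.

For (b), the bound $H_w\le\min(H_M,w)$ gives, at each context,
$$\sum_aH_{w(x,a)}\le(|C_*(x)|-1)H_M+\sum_{j=1}^M\mathbf 1\{\pi_j(x)\notin C_*(x)\}+M\mathbf 1\{\pi_0(x)\notin C_*(x)\}.$$
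Indeed, if the anchor's arm lies in $C_*(x)$, at most $|C_*(x)|-1$ arms of that set have votes. Otherwise the last term alone suffices. Averaging and using (7) gives $M\theta/2\le\hat\kappa H_M+6\gamma rM$. Since $6\gamma r\le\theta/4$, part (b) follows.

**Failure.** Suppose the procedure fails with $M$ members. Let $m_i(x)$ be the number of arms that have at least $i$ votes at that time.

Consider a vote cast at $x$ for a non-anchor arm that already has $i$ votes. It raises $\sum_aH_{w(x,a)}$ by $1/(1+i)$. If $i=0$, this increase equals the value of $1/(1+v)$ just before the vote. If $i\ge1$, the arm's rank just before the vote is at most $m_i(x)$, so (2) gives
$$\frac1{1+v}\le\frac1{1+i}+\min\{1,m_i(x)/W\}.$$
There are $m_{i+1}(x)\le m_i(x)$ votes of this kind. Every member had $U>\theta$ when it was appended. Summing over members,
$$M\theta<\Phi+B,\qquad B:=\frac1W\hat{\mathbb E}\sum_{i\ge1}m_i\min(m_i,W).$$
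Failure therefore implies $B>M\theta/2$. Since $m_i\le K$ and $\sum_im_i\le M$, we have $B\le MK/W$. This completes (a).

For (c), every integer $0\le m\le K$ satisfies
$$m\min(m,W)\le m+8\sum_kk\,(m-k)_+,\tag{8}$$
where $k$ runs over powers of two up to $\min(W,K)$. This is clear for $m\le1$. For $m\ge2$, take the largest power of two $k\le\min(m/2,W)$. It has $k\ge\min(m,W)/4$ and $m-k\ge m/2$, which gives (8).

Among the arms with at least $i$ votes, at least $(m_i-k)_+$ lie outside $C_k(x)$. Thus $\sum_i(m_i-k)_+$ is at most the number of votes cast outside $C_k(x)$. Also, if a member disagrees with the anchor, the singleton $C_1(x)$ misses one of the two. So (7) gives
$$\hat{\mathbb E}\sum_i(m_i-k)_+\le M\Big(3\gamma r+\frac{2\bar\alpha}k\Big),\qquad \hat{\mathbb E}\sum_im_i\le M(6\gamma r+4\bar\alpha).$$
Insert these into (8), and use $\sum_kk\le2W$:
$$B\le M\big(54\gamma r+20J\bar\alpha/W\big).$$
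Under the hypothesis of (c), each term in parentheses is at most $\theta/4$. This contradicts $B>M\theta/2$. ∎

### A.3 Evaluation Guarantees

**Lemma 4.** *Except with probability $7\eta$, a trial is either abandoned or satisfies*
$$|\hat R(\pi)-(R(\pi)-R(\pi_0))|\le15.5\,\theta\quad\text{for all }\pi\in V.$$

*Proof.* Fix $\pi\in V$. For $t\in I$, let $\psi_t=0$ if Committee$(S_t)$ fails. Otherwise let
$$\psi_t=\frac{\mathbf 1\{\pi(x_t)\ne\pi_0(x_t)\}}{1+v_t(x_t,\pi(x_t))}.$$
Put $\Psi=\sum_{t\in I}\psi_t$.

Condition on the final multiset $S_{n_0+N}$, and reveal the contexts from last to first. Given $S_t$ and all later contexts, $x_t$ is uniform on $S_t$. The committee depends only on $S_t$. So the conditional mean of $\psi_t$ is zero if the call fails, and is $U(\pi)\le\theta$ otherwise.

At most $\Gamma$ policies are distinguishable on the final multiset. By Lemma 1, except with probability $\eta$, every $\pi\in V$ has
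$$\Psi\le2N\theta+\ell.\tag{9}$$

Let $g(x)=f^*(x,\pi(x))-f^*(x,\pi_0(x))$. We bound three errors for a completed trial.

*Action and reward noise.* Condition on the ordered contexts. They determine all the sampling probabilities, so the $Y_t$ are independent. Writing $v=v_t(x_t,\pi(x_t))$, the mean of $Y_t$ is $\bar Y_t=g(x_t)\mathbf 1\{v\ge1\}$.

We have $|Y_t|\le Z$. If $v=0$ then $Y_t=0$. If $v\ge1$, then $v\le Z/2$ gives
$$\mathbb EY_t^2\le Z/v+2\le2Z/v\le4Z\psi_t.$$
Apply Lemma 1 with $\beta=1/(2Z)$ to both signs and all restrictions. Except with probability $2\eta$,
$$\Big|\sum_{t\in I}(Y_t-\bar Y_t)\Big|\le2\Psi+2Z\ell.$$

*Omitted arms.* If $v=0$ and $g(x_t)\ne0$, then $\psi_t=1$. Hence $\sum_{t\in I}|\bar Y_t-g(x_t)|\le\Psi$.

*Context noise.* Since $1+v\le Z$, we have $\sum_{t\in I}g(x_t)^2\le Z\Psi$. Lemma 2 applied to $g^2$ gives $N\mathbb Eg^2\le2Z\Psi+5\ell$. Applied to $g$ with $\beta=1/(3Z)$, it then gives
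$$\Big|\sum_{t\in I}(g(x_t)-\mathbb Eg)\Big|\le\Psi+\ell+3Z\ell.$$
These two applications fail with probability at most $4\eta$.

The three errors total at most $4\Psi+\ell+5Z\ell$. By (9), $Z\ge2$ and $Z\ell\le N\theta$, this is at most $15.5N\theta$. ∎

### A.4 Proof of Theorem 1

Let $\mathcal W$ be the event that every sound trial satisfies the conclusion of Lemma 4 and has typical $S_t$ for all $t\in I$. By (6),
$$\mathbb P(\mathcal W^c)\le(4K+7)\tau_{\max}\eta\le\delta/\tau_{\max}.$$
Length and regret never exceed $\tau_{\max}$. So $\mathcal W^c$ contributes at most 1 to either expectation.

**Simple regret.** The first epoch is sound. Suppose an epoch is sound and $\mathcal W$ holds. Estimated differences between policies then err by at most $31\theta$, and the elimination threshold is $32\theta$.

Since $\epsilon/128\le\theta$, all of $\Pi(\epsilon/128)$ survives. Also $\sup_VR=\sup_\Pi R$, so each survivor has simple regret at most $63\theta<r/2$. By induction all epochs are sound, and the output lies in $\Pi(\epsilon)$.

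**Length.** On $\mathcal W$, Lemma 3(c) gives $W\le160J\bar\alpha/\theta$. A trial lasts $O(W\Lambda\ell/r)$ rounds, and $W$ doubles between trials. The epoch therefore lasts
$$O\big(\ell\Lambda^2\bar\alpha/r^2\big)\tag{10}$$
rounds. Summing over the $O(\Lambda)$ epochs proves (4).

**Cumulative regret.** In a sound epoch, pulls of the anchor's arm contribute at most $r+b$ per round. By (1) and (10), their total on $\mathcal W$ is
$$O\big(\ell\Lambda^2(\bar\kappa/r)(1+b/r)\big).$$

Now consider the other arms in round $t\in I$ of a sound trial. Costs are nonnegative, so continuing an abandoned trial only overcounts them. By exchangeability, their expected cost is at most
$$\frac1Z\,\mathbb E\sum_av_t(x_t,a)\Delta(x_t,a)=\frac1Z\,\mathbb E\Big[\hat{\mathbb E}_{S_t}\sum_av_t(x,a)\Delta(x,a)\Big].$$
If Committee fails, the bracket is zero. If it returns and $S_t$ is typical, then $v\le w$, (7) and Lemma 3(b) bound the bracket by
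$$\sum_{j=1}^M\hat{\mathbb E}\Delta(x,\pi_j(x))\le3M(r+b)=O\big(\Lambda\hat\kappa(r+b)/\theta\big).$$
We have $\mathbb E\hat\kappa\le\bar\kappa$ and $N/Z=O(\ell/\theta)$. So typical samples contribute $O(\ell\Lambda(\bar\kappa/r)(1+b/r))$ per trial. Atypical samples contribute at most $4K\eta\tau_{\max}\le1$ over the whole run.

There are $O(\Lambda)$ epochs, each with $O(\Lambda)$ trials. Summing proves (5). ∎

## B Lower Bound

### B.1 Basic Technical Result

Consider an environment with Bernoulli rewards whose means $g(x,a)$ lie in $[3/8,5/8]$, and whose best policy in $\Pi$ is $\pi^*$. For a given experiment define
$$n(x,a)=\mathbb E_g\sum_{t\le\tau}p_t(a|x).$$
Then $\sum_an(x,a)=\mathbb E_g\tau$ at every $x$, and $\mathbb E_g\mathrm{CReg}=\mathbb E_x\sum_an(x,a)\Delta^g(x,a)$.

**Lemma 5.** *Let the experiment be $(s,\delta)$-valid with $\delta\le1/16$. Let $\pi\in\Pi$ have $\mathrm{Reg}^g_\Pi(\pi)\le s$. Let $u:\mathcal X\to[0,1]$ vanish wherever $\pi(x)=\pi^*(x)$, and suppose $z:=\mathbb Eu\ge40s$. Then*
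$$\mathbb E\big[n(x,\pi(x))\,u(x)^2\big]\ge\frac{Lz^2}{600s^2}.$$

*Proof.* Put $\mu=5s/z\le1/8$, and define
$$g^\pm(x,a)=g(x,a)\pm\mu u(x)\mathbf 1\{a=\pi(x)\},\qquad o(\pi')=\mathbb E[u(x)\mathbf 1\{\pi'(x)=\pi(x)\}].$$
Passing to $g^\pm$ changes the value of $\pi'$ by $\pm\mu\,o(\pi')$. We have $o(\pi)=z$ and $o(\pi^*)=0$.

If $o(\hat\pi)\le z/2$, then under $g^+$ the policy $\pi$ beats $\hat\pi$ by at least $\mu z/2-s>s$. If $o(\hat\pi)>z/2$, then under $g^-$ the policy $\pi^*$ beats $\hat\pi$ by more than $s$. One of these two events has probability at least $1/2$ under $g$. By validity, it has probability at most $\delta$ under the corresponding alternative.

We now use the usual change of measure (Kaufmann et al., 2016). By data processing, the KL divergence between the two stopped transcripts is at least $L/2-\ln2\ge L/4$. By the chain rule it equals $\mathbb E_x\sum_an(x,a)\,\mathrm{kl}(g(x,a),g^\pm(x,a))$. To justify this at a stopping time, truncate at $\tau\wedge t$ and let $t\to\infty$.

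Finally, $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$ for $p'\in[1/4,3/4]$. Hence
$$\tfrac{16}3\mu^2\,\mathbb E[n(x,\pi(x))u(x)^2]\ge L/4,$$
which implies the claim. ∎

### B.2 Valid Experiments Define Conformal Arm Sets

Work in $D_0$. Fix $r\in[\epsilon,1]$ and put $s=cr$, so that $40s\le\gamma r$. For $\nu\ge0$ let
$$C^\nu(x)=\{\pi^*(x)\}\cup\{a:n(x,a)>\nu\}.$$
Each $\pi\in\Pi(r)$ has simple regret at most $s$ in $D_0$. Take $u=\mathbf 1\{\pi(x)\notin C^\nu(x)\}$. Either $z<40s$, or Lemma 5 gives $\nu z\ge Lz^2/(600s^2)$. Therefore
$$\mathrm{miss}(C^\nu,r)\le\max\{\gamma r,\ 600c^2r^2\nu/L\}.\tag{11}$$

**Proof of Theorem 2(a).** We may assume $\mathbb E\tau<\infty$. With $\nu=\mathbb E\tau/k$, fewer than $k$ arms have $n(x,a)>\nu$, so $|C^\nu(x)|\le k$. By (11),
$$\alpha(r)\le600c^2r^2\,\mathbb E\tau/L\le r^2\,\mathbb E\tau/L.$$
Take the supremum over $r$. ∎

**Proof of Theorem 2(c).** Take $\nu=\gamma L/(600c^2r)$. By (11), $\mathbb E|C^\nu(x)|-1\ge\kappa(r)$. Every arm other than $\pi^*(x)$ has gap at least $c\Delta_0$ in $D_0$. Since $\gamma=1024c$, the expected regret is at least $c\Delta_0\nu\kappa(r)\ge\Delta_0L\kappa(r)/r$. ∎

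### B.3 Construction for Theorem 2(b)

We add costs to arms while keeping every policy in $\Pi(r)$ nearly optimal. Fix $r\in[\epsilon,1]$ and set $\sigma=\gamma r/2$. For a committee of $M$ policies from $\Pi(r)$, count votes with anchor $\pi^*$, and let
$$F=\mathbb E\sum_aH_{w(x,a)}-\sigma M.$$
Since $F\le KH_M-\sigma M$, its supremum is finite. Choose a committee $\pi_1,\dots,\pi_M$ within $\sigma/2$ of the supremum, and define
$$h(x,a)=\frac{\mathbf 1\{a\ne\pi^*(x)\}}{1+w(x,a)},\qquad h(\pi)=\mathbb Eh(x,\pi(x)).$$
Adding a policy $\pi$ changes $F$ by $h(\pi)-\sigma$. Removing $\pi_j$ changes it by at least $\sigma-2h(\pi_j)$, since $1/w\le2/(1+w)$ for $w\ge1$. Neither change exceeds $\sigma/2$. Thus
$$h(\pi)\le\gamma r\ \text{ for all }\pi\in\Pi(r),\qquad h(\pi_j)\ge\sigma/4=128cr\ \text{ for all }j.\tag{12}$$

Let $C(x)=\{\pi^*(x)\}\cup\{a:w(x,a)\ge1\}$. Outside $C$ we have $h=1$, so $\mathrm{miss}(C,r)\le\gamma r$. Since $wh\ge1/2$ wherever $w\ge1$,
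$$\kappa(r)\le\mathbb E|C(x)|-1\le2\,\mathbb E\sum_aw(x,a)h(x,a)=2\sum_jh(\pi_j).\tag{13}$$

The hard environment has Bernoulli rewards with means
$$g(x,a)=\tfrac12-c\,\mathbf 1\{a\ne\pi^*(x)\}\big(\Delta(x,a)+h(x,a)\big).$$
Here $\pi^*$ is globally optimal, so the approximation error is zero. In $D$, every policy satisfies
$$\mathrm{Reg}_\Pi(\pi)\le\mathbb E\big[\mathbf 1\{\pi(x)\ne\pi^*(x)\}\Delta(x,\pi(x))\big]\le\mathrm{Reg}_\Pi(\pi)+b.$$
The left inequality places $g$ in $\mathcal D_c$. The right inequality, together with (12) and $b\le r$, gives $\mathrm{Reg}^g_\Pi(\pi)\le s:=3cr$ for all $\pi\in\Pi(r)$.

### B.4 Lower Bound Argument

By (12), $h(\pi_j)\ge40s$. So Lemma 5 applies to each member $\pi_j$, with $u(x)=h(x,\pi_j(x))$. We also have $\Delta^g\ge ch\ge cwh^2$. Therefore
$$\begin{aligned}
\mathbb E_g\mathrm{CReg}&\ge c\sum_j\mathbb E\big[n(x,\pi_j(x))\,h(x,\pi_j(x))^2\big]\\
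&\overset{(i)}{\ge}\frac{cL}{600s^2}\sum_jh(\pi_j)^2\\
&\overset{(ii)}{\ge}\frac{cL}{5400c^2r^2}\cdot128cr\cdot\frac{\kappa(r)}2\ \ge\ \frac{L\kappa(r)}{85r}.
\end{aligned}$$
Step (i) is Lemma 5, and step (ii) uses (12) and (13). Choosing $r$ with $\kappa(r)/r\ge0.85\,\mathrm{Cost}(\epsilon)$ proves Theorem 2(b). ∎

## C Additional Details

### C.1 Fixed Horizons and Earlier Bounds

**Proof of Corollary 2.** With probability $1-1/T$, RCE stops by round $T$ with an $\epsilon$-optimal output. The remaining rounds then cost at most $T\epsilon$. The complementary event adds at most 1 in expectation. Now apply (5). ∎

**RAPR.** Let $b=0$. Suppose that, with probability at least $1-\lambda$, at most $A$ arms have $\Delta(x,a)\le\Delta_0$. List those arms when there are at most $A$ of them, and list one arm otherwise. This map has miss probability at most $\lambda+r/\Delta_0$.

Use this map in Definition 1 for $A\le k<K$, all arms for $k\ge K$, and the trivial bound for $k<A$. This gives
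$$\alpha(r)\le A-1+K\lambda+Kr/\Delta_0.$$
For any $\omega\ge1$, choose $\epsilon$ to be, up to logarithms,
$$\min\Bigg\{\sqrt{\frac{Kd}T},\ \sqrt{\frac{(A-1+K\lambda+K/\omega)d}T}+\frac{Kd}{\Delta_0T}\Bigg\}.$$
By (1) and Corollary 2, this simple regret is attained with cumulative regret $\tilde O(\sqrt{\omega KdT})$. For $\omega\le K$ this recovers the realizable trade-off of RAPR.

**Li et al. (2022).** Their complexity $\rho_{\Pi,\epsilon}$ provides a kernel $p$ such that, for $r\ge\epsilon$ and $\pi\in\Pi(r)$,
$$\mathbb E\big[\mathbf 1\{\pi(x)\ne\pi^*(x)\}/p(\pi(x)|x)\big]\le\rho_{\Pi,\epsilon}r^2.$$
Applying Markov's inequality to the sets $\{\pi^*(x)\}\cup\{a:p(a|x)>1/k\}$ gives $\mathrm{Len}(\epsilon)\le\rho_{\Pi,\epsilon}$.

**Foster et al. (2020).** Take $C(x)=\{\pi(x):\pi\in\Pi(r)\}$. This bounds $\mathrm{Cost}(\epsilon)$ by $K-1$ times their cost-sensitive disagreement coefficient,
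$$\sup_{r\ge\epsilon}\ \mathbb P\big(\exists\pi\in\Pi(r):\pi(x)\ne\pi^*(x)\big)/r.$$

### C.2 Proof of Theorem 3

Let the context be uniform on $\{0,\dots,q-1\}$. One policy always plays arm 1. For each $i\ge1$, another policy plays arm 2 exactly on $\{0,i\}$.

*A short experiment.* The constant set $\{1\}$ shows that $\alpha(r)\le2/q$ in every environment. Hence $\mathrm{Len}(\epsilon)\le2\epsilon^{-3/2}$, and Theorem 1 applies.

*A cheap experiment.* Run policy elimination with epochs $r=1,\frac12,\dots$, following a uniformly random survivor in each round. A survivor's arm always has probability at least $1/q$. It has probability at least $1/2$ on all but two contexts. So its importance-weighted reward is at most $q$ and has second moment at most 4.

By Lemma 1, $\tilde O(r^{-2}+q/r)$ rounds estimate all survivors to within $r/8$, with failure probability any fixed power of $\epsilon$. Each round has best-in-class regret at most $r$. The expected total is $\tilde O(1/\epsilon+q)=\tilde O(1/\epsilon)$.

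*No experiment is both.* Take Bernoulli means $g(x,1)=1/2$, $g(0,2)=5/8$, and $g(i,2)=3/8$ for $i\ge1$. All policies tie, so we may take $\pi^*\equiv1$.

Apply Lemma 5 with $s=\epsilon$ and $u=\mathbf 1\{x=i\}$, which is allowed because $1/q\ge40\epsilon$. It shows that each pair $(i,2)$ with $i\ge1$ is played at least $Lq^2/600$ times in expectation. The pair $(0,2)$ is played at most $\mathbb E\tau/q$ times in expectation. The expected best-in-class regret is therefore at least
$$\frac18\Big(\frac{L(q-1)q^2}{600}-\frac{\mathbb E\tau}q\Big).$$
If $\mathbb E\tau\le Lq^4/2400$, this is at least $Lq^3/19200$. Since $q=\epsilon^{-1/2}$, the theorem follows. ∎
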